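\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def \bE {\mathbb{E}}
\def \bN {\mathbb{N}}
\def \bQ {\mathbb{Q}}
\def \bR {\mathbb{R}}
\def \bZ {\mathbb{Z}}
\def \cX {\mathcal{X}}
\def \Ba {{\boldsymbol{a}}}
\def \Bb {{\boldsymbol{b}}}
\def \Bq {{\boldsymbol{q}}}
\def \Br {{\boldsymbol{r}}}
\def \Bs {{\boldsymbol{s}}}
\def \Bu {{\boldsymbol{u}}}
\def \Bv {{\boldsymbol{v}}}
\def \Bw {{\boldsymbol{w}}}
\def \Bx {{\boldsymbol{x}}}
\def \Bzero {{\boldsymbol{0}}}
\DeclareMathOperator{\supp}{supp}

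\begin{document}

\title{A short proof of universality for echo state networks with random weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Yang proved that echo state networks with suitably sampled internal weights approximate every continuous causal time-invariant operator uniformly, with high probability. We give a short proof of this theorem for the same networks. It rests on the law of large numbers for coin tosses and on the fact that nested nonempty compact sets intersect. The uniform law of large numbers, the fixed point theorem and the duality argument of the original are not needed, and neither is its hypothesis on input reconstruction. In particular, the theorem holds for every continuous non-polynomial activation and every weight distribution of full support, without growth or moment conditions. We also recover the explicit sampling procedure for ReLU activation.
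\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{cho} state networks (ESNs) \cite{jaeger2004} learn an input/output system by feeding the input into a fixed recurrent network and fitting a linear readout to its state. With input $\Bu_t\in\bR^d$, state $\Bs_t\in\bR^n$ and output $y_t\in\bR$, the model is
\begin{equation}\label{ESN}
\begin{cases}
\Bs_t = \phi(W_1\Bs_{t-1}+ W_2 \Bu_t + \Bb), \\
y_t = \Ba \cdot \Bs_t,
\end{cases}
\end{equation}
where the activation $\phi:\bR\to\bR$ acts on each coordinate. If all weights may be tuned, these networks approximate every continuous causal time-invariant operator uniformly \cite{grigoryeva2018,gonon2021}. In applications, however, $W_1,W_2,\Bb$ are random. Universality with random weights was proved in \cite{gonon2023} for ReLU activation and $L^2$ error. Li and Yang \cite[Theorem III.9]{li2022} proved it for general activations and uniform error.

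In this paper, we give an elementary proof of the theorem of Li and Yang under a weaker hypothesis (Theorem \ref{main}). We keep their network, in which the random neurons imitate a shift register that stores the last $m$ inputs. Two things must be shown: that the random neurons can reproduce the content of the register and a given function of it, and that the imperfect register has a trajectory which follows the input for all time.

The two proofs treat these tasks differently. For the first, \cite{li2022} assumes an approximate integral representation of the identity and applies a uniform law of large numbers. The assumptions are then verified by the Hahn--Banach, Riesz and Fubini theorems, under growth and moment conditions. We write down coefficients that take finitely many values, so that it suffices to count the samples in finitely many sets. For the second task, \cite{li2022} estimates the iterates of a map on a sequence space by induction, applies Schauder's theorem to the $m$-th iterate, and interleaves $m$ sequences to obtain a solution. We observe that one step of the network maps a small box around the last $m$ inputs into the next such box. This single inclusion yields both the solution and its error bound.

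The ingredients have precedents. Using samples that fall near the weights of a deterministic network is the idea of Hart, Hook and Dawes \cite[Theorem 2.4.5]{hart2020}. Its extension to continuous targets is mentioned in \cite{li2022} and carried out in \cite{darges2026}, and Neufeld and Schmocker \cite{neufeld2023} combine it with averaging and a law of large numbers in Banach spaces. Lemma \ref{random NN} is an elementary averaged version. What matters here is that each coefficient is a fixed function of its own sample, so that the lemma supplies the recurrent weights as well as the readout. The linear growth of errors along a chain of approximate identities appears in \cite{gonon2021} and \cite{li2022}. In \cite{gonon2021} the solution is explicit because $W_1$ is designed to be strictly block triangular, a structure that the random matrix below does not have in general. Obtaining trajectories from nested compact sets is standard for input-driven systems; see \cite{manjunath2013}.

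\subsection{Notations}

We write $\bN=\{1,2,\dots\}$, $\bZ_-=\{0,-1,\dots\}$ and $U=[-1,1]^d$. Vectors carry the maximum norm $\|\cdot\|_\infty$, and $\|h\|_\cX:=\sup_{\Bx\in\cX}\|h(\Bx)\|_\infty$. A vector $\Bx\in\bR^{md}$ is split into blocks $\Bx[1],\dots,\Bx[m]\in\bR^d$. For a sequence $\Bu$, we put $\Bu_{i:j}:=(\Bu_i,\dots,\Bu_j)$ and view $\Bu_{-\infty:t}$ as indexed by $\bZ_-$. The neuron with parameter $\theta=(\Bw,b)$ is $\phi_\theta(\Bx):=\phi(\Bw\cdot\Bx+b)$. Throughout, $\mu$ is a probability distribution on $\bR$, with support $\supp\mu$ and $k$-fold product $\mu^k$.

\section{Continuous causal time-invariant operators}

An operator $F:U^\bZ\to\bR^\bZ$ is causal and time-invariant precisely when it has the form $F(\Bu)_t=F^*(\Bu_{-\infty:t})$ for a functional $F^*:U^{\bZ_-}\to\bR$. Continuity refers to the product topologies, and is also called fading memory \cite{boyd1985,grigoryeva2018}.

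If $F$ is continuous, then so is $F^*$, since it is obtained by padding the input with zeros and reading the output at time $0$. The space $U^{\bZ_-}$ is compact, with metric $\sup_{j\ge0}2^{-j}\|\Bu_{-j}-\Bv_{-j}\|_\infty$, so $F^*$ is uniformly continuous. Sequences whose last $m$ entries differ by at most $1/m$ are at distance at most $\max\{1/m,2^{1-m}\}$. Hence, given $\epsilon>0$, every sufficiently large $m$ satisfies
\begin{multline}\label{fading}
\|\Bu_{-m+1:0}-\Bv_{-m+1:0}\|_\infty\le 1/m \\
\Longrightarrow\ |F^*(\Bu)-F^*(\Bv)|\le\epsilon/2
\end{multline}
for all $\Bu,\Bv\in U^{\bZ_-}$. We use nothing else about $F$.

\begin{definition}[Existence of solutions]
The system (\ref{ESN}) has the \emph{existence of solutions property} if every $\Bu\in U^{\bZ_-}$ admits a sequence $\Bs\in(\bR^n)^{\bZ_-}$ that solves the state equation at all $t\in\bZ_-$. Selecting one solution $\Bs(\Bu)$ for each $\Bu$ defines a \emph{corresponding operator} $F_{ESN}$ by $F_{ESN}^*(\Bu):=\Ba\cdot\Bs(\Bu)_0$.
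\end{definition}

As in \cite{li2022}, solutions need not be unique, and the selection is made in the proof.

\section{Universal approximation}

\subsection{Universality of random neural networks}

The hypothesis of Li and Yang \cite[Assumption III.8]{li2022} has two parts, required for every $N\in\bN$. In both, $\theta,\theta_1,\theta_2,\dots$ are i.i.d.\ with distribution $\mu^{N+1}$.
\begin{enumerate}[label=\textnormal{(\roman*)},parsep=0pt]
\item For every compact $\cX\subseteq\bR^N$, $f\in C(\cX)$ and $\epsilon,\delta\in(0,1)$, there is $n$ such that, with probability at least $1-\delta$, some linear combination of $\phi_{\theta_1},\dots,\phi_{\theta_n}$ is within $\epsilon$ of $f$ on $\cX$.
\item For every $\epsilon_0>0$, there is a measurable $g:\bR^{N+1}\to\bR^N$ such that $\|\Bx-\bE[g(\theta)\phi_\theta(\Bx)]\|_\infty\le\epsilon_0$ for all $\Bx\in[-2,2]^N$, and these integrands have a common integrable bound.
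\end{enumerate}
Their proof also takes $\phi$ to be continuous, both for the uniform law of large numbers and for Schauder's theorem. This tacit hypothesis cannot be omitted (Proposition \ref{need continuity}). We assume only the following.

\begin{assumption}\label{dense}
The activation $\phi$ is continuous and, for every $N\in\bN$, the span of $\{\phi_\xi:\xi\in(\supp\mu)^{N+1}\}$ is dense in $C([-2,2]^N)$.
\end{assumption}

Condition (i) implies this density, because the samples lie in $(\supp\mu)^{N+1}$ almost surely. Condition (ii) will not be used.

\begin{lemma}\label{random NN}
Under Assumption \ref{dense}, let $\cX=[-2,2]^N$, let $h:\cX\to\bR^k$ be continuous and let $\eta>0$. There is a Borel map $g:\bR^{N+1}\to\bR^k$ with finitely many values such that, almost surely,
\[
\Big\|h-\frac1n\sum_{i=1}^n g(\theta_i)\phi_{\theta_i}\Big\|_\cX\le\eta\quad\text{for all large } n.
\]
\end{lemma}
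\begin{proof}
Working coordinate by coordinate, we may take $k=1$. Choose $c_j\in\bR$ and $\xi_j\in(\supp\mu)^{N+1}$ with $\|h-\sum_{j=1}^Jc_j\phi_{\xi_j}\|_\cX\le\eta/3$. Since $\phi$ is uniformly continuous on bounded sets, $\xi_j$ has an open neighborhood $A_j$ such that $|c_j|\,\|\phi_\theta-\phi_{\xi_j}\|_\cX\le\eta/(3J)$ for $\theta\in A_j$. As $\xi_j$ lies in the support, $p_j:=\mu^{N+1}(A_j)>0$. Put
\[
g:=\sum_{j=1}^J\frac{c_j}{p_j}1_{A_j}.
\]
If $n_j$ of the first $n$ samples lie in $A_j$, then
\begin{multline*}
\Big\|\frac{c_j}{np_j}\sum_{i=1}^n1_{A_j}(\theta_i)\phi_{\theta_i}-c_j\phi_{\xi_j}\Big\|_\cX \\
\le\frac{n_j}{np_j}\cdot\frac{\eta}{3J}+\Big|\frac{n_j}{np_j}-1\Big|\,\|c_j\phi_{\xi_j}\|_\cX.
\end{multline*}
By the strong law of large numbers, $n_j/(np_j)\to1$ almost surely. Summing over $j$, the error in the statement has upper limit at most $2\eta/3$.
\end{proof}

\subsection{Universality of echo state networks}

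We recall the sampling procedure of \cite{li2022}. Given $n,m,d\in\bN$ and a measurable map $g:\bR^{md+1}\to\bR^{md}$ (called $\varphi_{md}$ there), draw $\theta_i=(\Bw_i,b_i)$ independently from $\mu^{md+1}$. Let $W\in\bR^{n\times md}$ have rows $\Bw_i^\intercal$, let $\Bb\in\bR^n$ have entries $b_i$, and let $G\in\bR^{md\times n}$ have columns $g(\theta_i)$. Define the matrices $P$ and $Q$ by
\[
P\Bx+Q\Bv=(\Bx[2],\dots,\Bx[m],\Bv),\quad \Bx\in\bR^{md},\ \Bv\in\bR^d.
\]
The network is
\begin{equation}\label{random ESN}
\begin{cases}
\Bs_t=\phi\big(W(\tfrac1nPG\Bs_{t-1}+Q\Bu_t)+\Bb\big),\\
y_t=\Ba\cdot\Bs_t.
\end{cases}
\end{equation}
The next theorem contains \cite[Theorem III.9]{li2022}.

\begin{theorem}\label{main}
Under Assumption \ref{dense}, let $F:U^\bZ\to\bR^\bZ$ be continuous, causal and time-invariant, and let $\epsilon,\delta\in(0,1)$. There are $m\in\bN$ and a measurable map $g$ such that, for every sufficiently large $n$, the following holds with probability at least $1-\delta$. The system (\ref{random ESN}) has the existence of solutions property and, for some $\Ba\in\bR^n$, a corresponding operator satisfies
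\begin{equation}\label{bound}
\sup_{\Bu\in U^\bZ}\,\sup_{t\in\bZ}|F(\Bu)_t-F_{ESN}(\Bu)_t|\le\epsilon.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1}: Fix the weights.

Take $m$ so large that (\ref{fading}) holds and $\eta:=1/m^2\le\epsilon/2$. On $\cX:=[-2,2]^{md}$, define the continuous function $f(\Bx):=F^*(\dots,\Bzero,\Bzero,\bar\Bx)$, where $\bar\Bx$ is $\Bx$ with each coordinate clipped to $[-1,1]$. Lemma \ref{random NN}, applied to $h(\Bx)=(\Bx,f(\Bx))$, gives a map $(g,g_0)$ with values in $\bR^{md}\times\bR$. Put $a_i:=g_0(\theta_i)/n$ and $R(\Bx):=\frac1nG\phi(W\Bx+\Bb)$. With probability tending to one as $n\to\infty$, all $\Bx\in\cX$ satisfy
\begin{align}
\|R(\Bx)-\Bx\|_\infty&\le\eta,\label{identity}\\
|\Ba\cdot\phi(W\Bx+\Bb)-f(\Bx)|&\le\eta.\label{readout}
\end{align}
Fix any sample for which this holds.

\textbf{Step 2}: Find a solution that follows the input.

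For $\Bu\in U^\bZ$, let $\psi_t(\Bx):=PR(\Bx)+Q\Bu_t$, and let $K_t$ be the box of all $\Bx\in\bR^{md}$ with
\[
\|\Bx[k]-\Bu_{t-m+k}\|_\infty\le(m-k)\eta,\quad k=1,\dots,m.
\]
Since $m\eta\le1$, we have $K_t\subseteq\cX$. If $\Bx\in K_{t-1}$, then $\psi_t(\Bx)[m]=\Bu_t$, while for $k<m$, (\ref{identity}) gives
\begin{align*}
\|\psi_t(\Bx)[k]-\Bu_{t-m+k}\|_\infty
&\le\eta+\|\Bx[k+1]-\Bu_{t-m+k}\|_\infty\\
&\le\eta+(m-k-1)\eta.
\end{align*}
Thus
\begin{equation}\label{inclusion}
\psi_t(K_{t-1})\subseteq K_t.
\end{equation}

For $\ell\in\bN$, let $S_\ell$ be the set of sequences $\Br$ in the compact space $\prod_{t\in\bZ}K_t$ such that $\Br_t=\psi_t(\Br_{t-1})$ for all $t>-\ell$. It is closed because $R$ is continuous. It is nonempty by (\ref{inclusion}): pick any $\Br_t\in K_t$ for $t\le-\ell$ and run the recursion forward. The sets $S_\ell$ decrease, so they have a common point $\Br$. Put $\Bs_t:=\phi(W\Br_t+\Bb)$. Then $\frac1nG\Bs_{t-1}=R(\Br_{t-1})$, so $\Bs$ solves (\ref{random ESN}) at all $t\in\bZ$.

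\textbf{Step 3}: Read off the error.

Since $\Br_t\in K_t$, it is within $m\eta=1/m$ of $\Bu_{t-m+1:t}$, and clipping does not increase this distance. By (\ref{readout}) and (\ref{fading}),
\[
|\Ba\cdot\Bs_t-F(\Bu)_t|\le\eta+|f(\Br_t)-F^*(\Bu_{-\infty:t})|\le\epsilon.
\]
For an input in $U^{\bZ_-}$, pad it with zeros and select the restriction of this solution to $\bZ_-$. Then $|F_{ESN}^*-F^*|\le\epsilon$ on $U^{\bZ_-}$, which is (\ref{bound}).
\end{proof}

\begin{remark}
The same accuracy is reached by running (\ref{random ESN}) forward from $\Bs_0=\Bzero$. In that case $\Bs_t=\phi(W\Br_t+\Bb)$ for $t\ge1$, with $\Br_1=Q\Bu_1$. This point lies in the box $K_1$ of the input whose entries at $t\le0$ are replaced by zero. The replacement does not change $K_t$ for $t\ge m$, so (\ref{inclusion}) and Step 3 give $|y_t-F(\Bu)_t|\le\epsilon$ for all $t\ge m$.
\end{remark}

To check Assumption \ref{dense} in examples, we use the classical theorem of \cite{leshno1993}: if $\phi$ is continuous and not a polynomial, then the span of $\{\phi_\xi:\xi\in\bR^{N+1}\}$ is dense in $C(\cX)$ for every compact $\cX\subseteq\bR^N$. It gives the following at once.

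\begin{corollary}
The conclusion of Theorem \ref{main} holds whenever $\phi$ is continuous and not a polynomial, and $\supp\mu=\bR$.
\end{corollary}

The analogous result in \cite{li2022} also requires $|\phi(x)|\le C_1|x|^\alpha+C_2$ and $\int|x|^\alpha d\mu(x)<\infty$ for some $\alpha\ge0$.

Steps 2 and 3 use only (\ref{identity}) and (\ref{readout}), so any other $g$ that achieves (\ref{identity}) works equally well. In this way we recover the explicit procedure of \cite[Corollary III.12]{li2022}.

\begin{corollary}
Let $\phi(x)=\max\{x,0\}$. Let $\mu$ be symmetric, with finite second moment $M_2$ and with $[-r,r]\subseteq\supp\mu$ for some $r>0$. Then the conclusion of Theorem \ref{main} holds with $g(\Bw,b)=2\Bw/M_2$.
\end{corollary}
\begin{proof}
By positive homogeneity, every neuron is a multiple of one with parameters in $[-r,r]$. So Assumption \ref{dense} holds, and (\ref{readout}) is obtained as before. As observed in \cite{li2022}, symmetry and $\phi(x)-\phi(-x)=x$ give
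\[
2\,\bE[\Bw\phi(\Bw\cdot\Bx+b)]=\bE[\Bw(\Bw\cdot\Bx+b)]=M_2\Bx.
\]
Hence, almost surely, $R(\Bx)\to\Bx$ at every rational point as $n\to\infty$. The Lipschitz constant of $R$ is at most $\frac{2}{nM_2}\sum_{i=1}^n\|\Bw_i\|_1^2$, which is almost surely bounded in $n$. The convergence is therefore uniform on $\cX$, which gives (\ref{identity}).
\end{proof}

Finally, we justify reading continuity into the theorem of \cite{li2022}: conditions (i) and (ii) alone do not imply its conclusion. Nothing above depends on this fact, which is proved in the appendix.

\begin{proposition}\label{need continuity}
Let $\mu$ be the standard Gaussian distribution, $d=1$ and $F(\Bu)_t=u_{t-2}$. There is a bounded Lebesgue measurable $\phi$ satisfying \textnormal{(i)} and \textnormal{(ii)} with the following property. For all $n$, $m$ and $g$, almost surely, either (\ref{random ESN}) lacks the existence of solutions property, or every corresponding operator has uniform error at least $1$, whatever the readout.
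\end{proposition}

\section{Conclusions}

The universality of the random networks (\ref{random ESN}) follows from counting samples in finitely many sets and from the inclusion (\ref{inclusion}). For a continuous activation, it is enough that the neurons with parameters in the support of the distribution span a dense subspace.

Lemma \ref{random NN} gives no useful rate, since the probabilities $p_j$ may be very small. The rates for regular targets in \cite[Section IV]{li2022} need separate concentration estimates, which we have not revisited. Like \cite{li2022}, we do not prove uniqueness of solutions (the echo state property), and we do not treat recurrent matrices with independent entries.

\appendix

\section*{Proof of Proposition \ref{need continuity}}

We construct a function $\phi:\bR\to\bQ$ such that
\begin{equation}\label{cos}
|\phi(z)-\cos z|\le 1/(1+|z|),\quad z\in\bR.
\end{equation}
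Call a triple $(C,\Bv,\Bb)\in\bR^{n\times n}\times\bR^n\times\bR^n$, with any $n$, \emph{cyclic} if the entries of $\Bv$ are distinct and nonzero, and $C_{ij}C_{ji}\ne0$ for some $i,j$, possibly equal. We arrange that for each cyclic triple there is a constant input $u\in[-1,1]$ for which
\begin{equation}\label{constant input}
\Bs_t=\phi(C\Bs_{t-1}+u\Bv+\Bb),\quad t\in\bZ_-,
\end{equation}
has no solution.

\textbf{Step 1}: Construct the activation.

Fix a dense $G_\delta$ set $E\subseteq\bR$ of measure zero. Well-order the cyclic triples so that each has fewer than continuum many predecessors, and treat them in turn. For the current triple, choose $u\in[-1,1]$ such that the countable sets
\[
D_k:=\{(C\Bq)_k+uv_k+b_k:\Bq\in\bQ^n\},\quad k=1,\dots,n,
\]
lie in $E$, are pairwise disjoint, and miss the sets of all earlier stages. This is possible because, by Baire's theorem, the first requirement holds on a dense $G_\delta$ subset of $[-1,1]$, which has the cardinality of the continuum, while the other two exclude fewer values.

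Fix $i,j$ with $C_{ij}C_{ji}\ne0$. Take a $\bQ$-linear map $\lambda:\bR\to\bQ$ that is nonzero at $C_{ij}$ and $C_{ji}$, and scale it to be integer on all entries of $C$. Enumerate $\bigcup_kD_k$. For $z=\zeta+uv_k+b_k\in D_k$, let $\phi(z)$ be a reduced fraction satisfying (\ref{cos}) whose denominator is a prime not yet used at this stage. Take this prime larger than $|\lambda(C_{ij})|$, $|\lambda(C_{ji})|$ and the denominator of $\lambda(\zeta)$.

At the points left after all stages, let $\phi$ agree with a fixed rational-valued Borel function satisfying (\ref{cos}). Since $E$ is null, $\phi$ is Lebesgue measurable.

Suppose that $\Bs$ solves (\ref{constant input}) for a cyclic triple and its chosen $u$. All states are rational, so $s_{t,k}\in\phi(D_k)$, and the entries of $\Bs_t$ have distinct prime denominators $\pi_{t,k}$. The denominator of
\[
\lambda((C\Bs_{t-1})_i)=\sum_{k=1}^n\lambda(C_{ik})s_{t-1,k}
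\]
is then divisible by $\pi_{t-1,j}$, which forces $\pi_{t,i}>\pi_{t-1,j}$. Likewise $\pi_{t,j}>\pi_{t-1,i}$. This gives an infinite decreasing sequence of primes $\pi_{0,i}>\pi_{-1,j}>\pi_{-2,i}>\cdots$, a contradiction.

\textbf{Step 2}: Verify (i) and (ii).

Let $\cX\subseteq\bR^N$ be compact, $f\in C(\cX)$ and $\eta>0$. By the Stone--Weierstrass theorem, some sum $\sum_{j=1}^Jc_j\cos(\Bw_j\cdot\Bx+b_j)$ is within $\eta/2$ of $f$. Add a large multiple of $2\pi$ to each $b_j$. By (\ref{cos}), there is then an open neighborhood $A_j$ of $(\Bw_j,b_j)$ with
\[
|c_j|\,|\phi_\theta(\Bx)-\cos(\Bw_j\cdot\Bx+b_j)|\le\frac{\eta}{2J},\quad\theta\in A_j,\ \Bx\in\cX.
\]
Almost surely every $A_j$ eventually receives a sample, which proves (i). The bounded function $g=\sum_jc_j1_{A_j}/\mu^{N+1}(A_j)$ satisfies $|f(\Bx)-\bE[g(\theta)\phi_\theta(\Bx)]|\le\eta$ on $\cX$. Taking the coordinate functions for $f$ proves (ii).

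\textbf{Step 3}: Show that approximation fails.

In (\ref{random ESN}) we have $\Bv=WQ$ and $C_{ij}=\frac1n\Bw_i\cdot Pg(\theta_j)$. Almost surely the entries of $\Bv$ are distinct and nonzero and, by independence, $C_{ij}\ne0$ whenever $i\ne j$ and $Pg(\theta_j)\ne\Bzero$. If the system has the existence of solutions property, its triple is not cyclic. So at most one index $j$ has $Pg(\theta_j)\ne\Bzero$, and $C_{jj}=0$ for this index. Consequently $\Bs_t$ is determined by $u_{t-1}$ and $u_t$, and one of the choices $u_{t-2}=\pm1$ gives an error of at least $1$. \hfill$\square$

\end{document}
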